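\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Tangent-Line Proof of the Regret Bound for Truthful Online Preference Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcing platform that fine-tunes a large language model (LLM) has to combine feedback from workers who may lie to gain influence. Hao and Duan showed that a linear weight update elicits truthful feedback and has regret $\mathcal{O}(\sqrt{T})$ over $T$ time slots. Their proof, like the shorter classical analyses of this update, estimates the total weight from above and one worker's weight from below. We replace the two estimates by a single application of $\ln z\ge 1-1/z$ to one worker's share of the weight. The argument is a chain of three inequalities that telescopes, with no Hoeffding lemma, no second-order bound on the logarithm and no chord inequality. It proves the theorem for the same mechanism and step size, with a smaller constant. We also treat the case of one report per time slot. There we show that the rule printed by Hao and Duan can have linear regret, and we use the same tangent line to prove $\mathcal{O}(\sqrt{T})$ regret for a truthful replacement.
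\end{abstract}

\section{Introduction}\label{S1}

Mobile services such as navigation can adapt an LLM to changing conditions by repeatedly asking their users which of two responses is correct. When a user's weight in the aggregate determines his influence or payment, he may distort his answers. The platform therefore needs a weighting rule that rewards honesty and learns whom to trust.

Hao and Duan \cite{HD26,HD25} multiply each worker's weight by $1-\alpha\ell$, where $\ell$ is his squared error in the current slot. Their main result \cite[Theorem~1]{HD26} is that this truthful rule has regret $\mathcal{O}(\sqrt T)$ for $N$ workers and $\alpha=\frac23\sqrt{2\ln N/T}$. Their proof gives the explicit bound $3\sqrt{T\ln N/2}$ when $\alpha<1/2$.

The shortest earlier proof that we know for this update is the Prod analysis of \cite{CMS07}. It bounds the logarithm from above for the platform and from below for the best worker, and the lower bound is a separate calculus lemma. This suggests a question:
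\begin{itemize}
\item \textit{Q1. Can a single first-order estimate give the whole regret bound?}
\end{itemize}
Second-order terms are more troublesome when only one worker is heard per slot, since they then involve the reciprocal of a selection probability \cite{FPPV20,ZM24}. So we also ask:
\begin{itemize}
\item \textit{Q2. Does the same estimate suffice under limited feedback?}
\end{itemize}

We answer both questions positively.
\begin{itemize}
\item \textit{A proof from one tangent line:} Up to a factor close to one, $\alpha$ times the regret of a slot is at most the relative growth of the best worker's share. A share can grow only from $1/N$ to $1$. This gives regret at most $\frac{17}{6}\sqrt{T\ln N/2}-\ln N$ at the step size of \cite{HD26}, whenever $\alpha<1$ (Theorem~\ref{T1}). We also prove truthfulness directly, so no earlier result is assumed.
\item \textit{Extension to limited worker feedback:} We give a counterexample to \cite[Theorem~2]{HD26} as printed (Lemma~\ref{L1}). We then obtain the intended truthfulness and regret guarantees with a different update (Proposition~\ref{P2} and Theorem~\ref{T2}). Theorem~\ref{T1} does not depend on this part.
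\end{itemize}

Section~\ref{S2} credits earlier work and Section~\ref{S3} sets up the model. Section~\ref{S4} recalls the existing proofs, and Section~\ref{S5} gives ours. Section~\ref{S6} handles limited feedback, and Section~\ref{S7} closes the paper.

\section{Related Work}\label{S2}

Our argument draws on three bodies of work.

\textit{Multiplicative weights.} Comparing one expert's weight with the total goes back to Littlestone and Warmuth \cite{LW94}. The linear update is analyzed by Freund and Schapire \cite{FS97}, Cesa-Bianchi et al.\ \cite{CMS07} and Arora et al.\ \cite{AHK12}. The inequality $\ln z\ge1-1/z$ is standard, and Orseau et al.\ \cite{OLL17} use it as an auxiliary step in their study of Prod under log-loss. The bound in Theorem~\ref{T1} can itself be deduced from \cite{FS97}. What we contribute is a shorter derivation.

\textit{Learning from selfish experts.} Roughgarden and Schrijvers \cite{RS17} observed that the linear update with squared error is truthful in each round, because the Brier score \cite{B50} is proper. Proposition~\ref{P1} iterates their observation. Freeman et al.\ \cite{FPPV20} study experts who value their normalized weights. Their regret proof follows a single normalized weight, and we borrow that viewpoint. However, it concerns a different update and still relies on the second-order lemma of \cite{CMS07}.

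\textit{Linear updates with bandit feedback.} Freeman et al.\ \cite{FPPV20} obtain regret of order $T^{2/3}$ for myopic experts. Zimmert and Marinov \cite{ZM24} improve this to order $\sqrt T$ by biasing the losses, and the same bias appears in \cite{HD26}. Our update in Section~\ref{S6} combines the reinforcement rule of Cross \cite{C73} with uniform weight sharing as in \cite{HW98}. The shared weight plays the role of the bias in \cite{ZM24} and of the bonus in EXP3.P \cite{ACFS02}. Our incentive results cover the whole horizon, but they concern the unnormalized weights of \cite{HD26,RS17} and not the normalized weights of \cite{FPPV20,ZM24}.

\section{System Model and Problem Formulation}\label{S3}

We restate the model of \cite{HD26} in vector notation, followed by the two properties required of a mechanism.

\subsection{System Model}

There are $N\ge2$ workers and $T$ time slots. Worker $i$ has weight $w_i^t$, with $w_i^1=1$. We write $W^t=\sum_iw_i^t$ and call $\theta_i^t=w_i^t/W^t$ his \emph{share}. Slot $t$ has $m_t$ prompts, and $\|z\|^2=\frac1{m_t}\sum_jz_j^2$ for $z\in\mathbb{R}^{m_t}$.

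\textit{1) Stage I. Feedback:} Worker $i$ has a private preference $q_i^t\in[0,1]^{m_t}$ and reports $\hat q_i^t\in[0,1]^{m_t}$.

\textit{2) Stage II. Aggregation:} The platform fine-tunes the LLM on the labels $\sum_i\theta_i^t\hat q_i^t$.

\textit{3) Stage III. Reweighing:} The ground truth $p^t\in\{0,1\}^{m_t}$ is revealed and the weights are updated.

The reported loss, the true loss and the platform's loss are
\begin{gather*}
\hat\ell_i^t=\|\hat q_i^t-p^t\|^2,\qquad \ell_i^t=\|q_i^t-p^t\|^2,\\
L^t=\Big\|\sum_i\theta_i^t\hat q_i^t-p^t\Big\|^2 .
\end{gather*}
All three lie in $[0,1]$. The regret is
\begin{equation}\label{regret}
R(T)=\sum_{t=1}^TL^t-\min_{k\in[N]}\sum_{t=1}^T\ell_k^t .
\end{equation}

\subsection{Game Formulation}

The preferences are arbitrary sequences fixed before play. A worker's reports may be randomized and may depend on the history. Given everything that precedes the revelation of $p^t$, worker $i$ believes that $p_j^t$ is Bernoulli with mean $q_{ij}^t$.\footnote{This makes explicit the independence across slots used in \cite[Appendix~H]{HD26}. Truthfulness needs some such convention, as the example in Appendix~\ref{A1} shows. The regret calculation for Theorem~\ref{T1} holds on every sample path and does not use it.} With $\E_i$ denoting expectation under this belief, his utility is $u_i=\E_i\sum_{t=1}^Tw_i^t$.

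\begin{definition}[Truthfulness]\label{D1}
A mechanism is truthful if, for each worker $i$ and any fixed reports of the others, reporting $\hat q_i^t=q_i^t$ in every slot maximizes $u_i$.
\end{definition}

As in \cite{HD26}, the regret of a truthful mechanism is evaluated at truthful reports.

\begin{definition}[Efficiency]
A mechanism is efficient if its worst-case regret over preferences and ground truths is $o(T)$.
\end{definition}

\section{Benchmark Proofs}\label{S4}

For comparison, we recall three existing proofs for the linear update. Each uses convexity of the squared error, bounds $W^{T+1}$ from above, bounds $w_k^{T+1}$ from below, and compares the results. None of them is used later.

\subsection{Benchmark 1: The Original Proof}
For the upper bound, \cite{HD26} uses $1-x\le e^{-x}$ and then Hoeffding's lemma. For the lower bound it uses
\begin{equation}\label{prod}
\ln(1-x)\ge-x-x^2\qquad(x\le1/2).
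\end{equation}
The result is $\ln N/\alpha+9\alpha T/8$ for $\alpha<1/2$.

\subsection{Benchmark 2: The Prod Proof}
The proof of \cite[Lemma~2]{CMS07} avoids Hoeffding's lemma. It uses $\ln(1-x)\le-x$ for the upper bound and \eqref{prod} for the lower bound, after proving \eqref{prod} by studying a derivative. The result is $\ln N/\alpha+\alpha T$ for $\alpha\le1/2$.

\subsection{Benchmark 3: The Chord Proof}
The proofs in \cite{FS97,AHK12} use $1-x\le e^{-x}$ for the upper bound and the chord inequality $1-\alpha x\ge(1-\alpha)^x$ on $[0,1]$ for the lower bound. A third estimate, on $\ln(1-\alpha)$, turns the outcome into a regret bound.

\smallskip
Benchmarks 2 and 3 are already short, so the saving over them is modest. We keep the tangent-line inequality that all three proofs share, use it once, and drop the separate estimate of $w_k^{T+1}$ together with the inequalities it requires.

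\section{Tangent-Line Analysis of Online Weighted Aggregation}\label{S5}

We analyze the mechanism of \cite{HD26} without change.

\begin{definition}[Online Weighted Aggregation \cite{HD26}]\label{D3}
Given $\alpha\in(0,1)$, the update in Stage III is
\begin{equation}\label{update}
w_i^{t+1}=w_i^t(1-\alpha\hat\ell_i^t).
\end{equation}
\end{definition}

The condition $\alpha<1$ is exactly what keeps all weights positive for all reports.

\begin{proposition}\label{P1}
The mechanism in Definition~\ref{D3} is truthful.
\end{proposition}

Appendix~\ref{A1} gives the short induction. We turn to the main theorem.

\begin{theorem}\label{T1}
For all preferences and ground truths, the mechanism in Definition~\ref{D3} satisfies
\begin{equation}\label{main}
R(T)\le\alpha T+\frac{1-\alpha}{\alpha}\ln N .
\end{equation}
In particular, $\alpha=\frac23\sqrt{2\ln N/T}<1$ gives
\[
R(T)\le\frac{17}{6}\sqrt{\frac{T\ln N}{2}}-\ln N<3\sqrt{\frac{T\ln N}{2}},
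\]
so the mechanism is efficient.
\end{theorem}

\textit{Proof.} Let $k$ be the best worker in hindsight. Reports are truthful, so \eqref{update} and convexity of the squared error give
\[
\frac{\theta_k^t}{\theta_k^{t+1}}=\frac{1-\alpha\sum_i\theta_i^t\ell_i^t}{1-\alpha\ell_k^t}\le\frac{1-\alpha L^t}{1-\alpha\ell_k^t}.
\]
By the tangent-line inequality $\ln z\ge1-1/z$,
\begin{align}
\ln\frac{\theta_k^{t+1}}{\theta_k^t}\ \ge\ 1-\frac{\theta_k^t}{\theta_k^{t+1}}
\ &\ge\ \frac{\alpha(L^t-\ell_k^t)}{1-\alpha\ell_k^t}\nonumber\\
&\ge\ \frac{\alpha(L^t-\ell_k^t-\alpha)}{1-\alpha}.\label{chain}
\end{align}
The last step holds because multiplying $L^t-\ell_k^t\le1$ by the factor $\frac{1-\alpha}{1-\alpha\ell_k^t}\in[1-\alpha,1]$ lowers it by at most $\alpha$.

Sum \eqref{chain} over $t$. The left side telescopes to $\ln(N\theta_k^{T+1})\le\ln N$, and the right side sums to $\frac{\alpha}{1-\alpha}(R(T)-\alpha T)$. This is \eqref{main}. At the stated step size, $\alpha T$ and $\ln N/\alpha$ are $\frac43$ and $\frac32$ times $\sqrt{T\ln N/2}$. \hfill$\square$

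\smallskip
The chain also shows where the dependence on $T$ comes from. Stopping one step early gives
\[
\sum_{t=1}^T\frac{L^t-\ell_k^t}{1-\alpha\ell_k^t}\le\frac{\ln N}{\alpha}.
\]
Thus a slightly reweighted regret is bounded with no error term. The term $\alpha T$ is just the cost of counting all slots equally.

\section{Extension to Limited Worker Feedback}\label{S6}

\subsection{System Model with One Report per Slot}

The platform now draws one worker $I_t$ from the distribution $\theta^t$ and sees only his report. Following \cite{HD26}, we replace $L^t$ in \eqref{regret} by $\sum_i\theta_i^t\hat\ell_i^t$ and keep the utilities unchanged. We fix the preferences and ground truths and write $\E R(T)$ for the expected regret over the platform's draws.

\subsection{Benchmark 4: The Printed Mixed Selection Rule}

In \cite[Definition~5]{HD26}, the weights are $w_i^t=(1-\beta)\gamma_i^t+\beta$, where $\gamma_i^1=1$ and, under truthful reports,
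\begin{equation}\label{old}
\gamma_i^{t+1}=\gamma_i^t\Big(1-\mathbf 1\{I_t=i\}\frac{\alpha\ell_i^t(1-\alpha/\theta_i^t)}{\theta_i^t}\Big).
\end{equation}
Theorem~2 of that paper asserts regret $\mathcal{O}(\sqrt T)$ for $\alpha=\sqrt{\ln N/(7NT)}$ and $\beta=2\alpha N$, and its proof arrives at $2\sqrt{7NT\ln N}$.

\begin{lemma}\label{L1}
With these parameters, rule \eqref{old} has $\E R(T)\ge(5/64-o(1))T$ on an instance with two truthful workers.
\end{lemma}

See Appendix~\ref{A2}. The $\gamma_i^t$ are not normalized, so they can all fall far below $\beta$, after which selection is nearly uniform. The gap in \cite[Appendix~G]{HD26} is the step that bounds $1/N$ by $2\beta/N$, which would require $\beta\ge1/2$. The normalized rule of \cite{ZM24} is not affected.

\subsection{A Truthful Replacement and Its Analysis}

We reward the selected worker for his accuracy and give every worker a small bonus.

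\begin{definition}[Selection with a Uniform Bonus]\label{D4}
Given $\alpha\in(0,1/2]$, the update in Stage III is $w_i^{t+1}=w_i^t+W^tx_i^t$, where
\[
x_i^t=\alpha(1-\hat\ell_i^t)\mathbf 1\{I_t=i\}+2\alpha^2 .
\]
\end{definition}

\begin{proposition}\label{P2}
The mechanism in Definition~\ref{D4} is truthful.
\end{proposition}

This holds because the expected weights follow a linear recursion with nonnegative coefficients (Appendix~\ref{A3}).

\begin{theorem}\label{T2}
The mechanism in Definition~\ref{D4} satisfies
\[
\E R(T)\le\frac{\ln N}{\alpha}+2\alpha NT .
\]
For $\alpha=\sqrt{\ln N/(7NT)}$ the right side is $\frac97\sqrt{7NT\ln N}$.
\end{theorem}

The proof, in Appendix~\ref{A4}, starts exactly as \eqref{chain} does and needs no second moments.

\section{Conclusion}\label{S7}

The main theorem of \cite{HD26} follows from convexity and one tangent line applied to the best worker's share. The same step gives $\mathcal{O}(\sqrt T)$ regret for a truthful mechanism that hears one worker per slot.

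Both incentive proofs use the fact that future preferences do not react to current outcomes. It would be useful to know which linear updates remain approximately truthful when they do.

\appendices

\section{Proof of Proposition~\ref{P1}}\label{A1}

Fix worker $i$ and put $v_t=\frac1{m_t}\sum_jq_{ij}^t(1-q_{ij}^t)\le\frac14$. Let $\mathcal F_t$ be the history just before $p^t$ is revealed. A Bernoulli variable $p$ with mean $q$ satisfies $\E(r-p)^2=q(1-q)+(r-q)^2$. Hence the report of any worker $k$ satisfies
\begin{equation}\label{brier}
\E_i[\hat\ell_k^t\mid\mathcal F_t]=v_t+\|\hat q_k^t-q_i^t\|^2 .
\end{equation}
Take $k=i$. Under any strategy, \eqref{update} gives
\[
\E_iw_i^{t+1}\le(1-\alpha v_t)\,\E_iw_i^t,
\]
with equality for a truthful report. By induction, $\E_iw_i^t\le\prod_{s<t}(1-\alpha v_s)$. Truthful reporting attains this bound for all $t$ at once, so it maximizes $u_i$. \hfill$\square$

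\smallskip
\textit{Remark.} The proposition can fail if preferences depend on past outcomes. Take $T=3$, $m_t=1$ and $q_i^1=\frac12$. Let $q_i^2=1$ if $p^1=1$, and $q_i^2=\frac12$ otherwise. The best first report $r$ minimizes $2(1-r)^2+(2-\alpha/4)r^2$, so $r=8/(16-\alpha)\ne\frac12$.

\section{Proof of Lemma~\ref{L1}}\label{A2}

Take $N=2$, and let $m_t=1$, $p^t=1$, $q_1^t=\frac12$ and $q_2^t=\frac14$ in every slot. The losses are $\frac14$ and $\frac9{16}$, so $R(T)=\frac5{16}\sum_t\theta_2^t$.

Here $\beta=4\alpha<1$. By induction, $\gamma_i^t\in(0,1]$, $w_i^t\in[\beta,1]$ and $\theta_i^t\ge\beta/2=2\alpha$. Averaging \eqref{old} over $I_t$ therefore gives $\E\gamma_1^{t+1}\le(1-\alpha/8)\E\gamma_1^t$. Moreover,
\[
\frac12-\theta_2^t=\frac{(1-\beta)(\gamma_1^t-\gamma_2^t)}{2(w_1^t+w_2^t)}\le\frac{\gamma_1^t}{4\beta}.
\]
Thus $\E\theta_2^t\ge\frac12-(1-\alpha/8)^{t-1}/(16\alpha)$. Since $\alpha=\Theta(T^{-1/2})$, this is $\frac12-o(1)$ uniformly over $t>T/2$. Summing over those slots proves the lemma. \hfill$\square$

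\section{Proof of Proposition~\ref{P2}}\label{A3}

Fix worker $i$ and the reports that the others make when selected. With $v_t$ as in Appendix~\ref{A1}, set $g_i^t=1-v_t$, and $g_k^t=1-v_t-\|\hat q_k^t-q_i^t\|^2$ for $k\ne i$. These numbers do not depend on $i$'s strategy, and they are nonnegative by \eqref{brier}. The selection rule gives $\E_i[W^t\mathbf 1\{I_t=k\}]=\E_iw_k^t$. So \eqref{brier} yields, for every $k$,
\[
\E_iw_k^{t+1}\le(1+\alpha g_k^t)\,\E_iw_k^t+2\alpha^2\sum_{h=1}^N\E_iw_h^t,
\]
with equality if $i$ reports truthfully. All coefficients are nonnegative. By induction on $t$, truthful reporting maximizes every $\E_iw_k^t$, and hence $u_i$. \hfill$\square$

\section{Proof of Theorem~\ref{T2}}\label{A4}

Let $k$ be the best worker. In slot $t$, write $\theta=\theta_k^t$, $x=x_k^t$ and $X=\sum_ix_i^t$. Then $\theta_k^{t+1}=(\theta+x)/(1+X)$ and $0\le x\le\alpha+2\alpha^2\le2\alpha$. Therefore
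\[
\ln\frac{\theta_k^{t+1}}{\theta}\ge1-\frac{\theta}{\theta_k^{t+1}}=\frac{x-\theta X}{\theta+x}\ge\frac{x}{\theta+2\alpha}-X .
\]
Let $\E_t$ average over $I_t$ given the past. Under truthful reports,
\begin{align*}
\E_tx&=\alpha\theta(1-\ell_k^t)+2\alpha^2\ge\alpha(1-\ell_k^t)(\theta+2\alpha),\\
\E_tX&=\alpha\Big(1-\sum_i\theta_i^t\ell_i^t\Big)+2\alpha^2N .
\end{align*}
It follows that
\[
\E_t\ln\frac{\theta_k^{t+1}}{\theta_k^t}\ge\alpha\Big(\sum_i\theta_i^t\ell_i^t-\ell_k^t\Big)-2\alpha^2N .
\]
Taking expectations and summing over $t$ gives $\ln N\ge\alpha\,\E R(T)-2\alpha^2NT$, as claimed. The stated step size is admissible because $\ln N/(7NT)<1/7<1/4$. \hfill$\square$

\end{document}
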